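# Learning Mixed Multinomial Logit Models from Short Panels on Chosen Slates

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed multinomial logit (MMNL) model describes a population of $K$ types choosing among $m$ items. Hu [2022] gave a polynomial learning guarantee that uses one choice per decision maker. It assumes identifiability and leaves the degree of the polynomial unknown. For arbitrary types, the known guarantees use $2K-1$ choices per decision maker from a fixed slate.

We show that, when the analyst chooses the slates, the number of choices per decision maker needed to identify every $K$-type model is
$$\Theta\big(K/m+\sqrt{\log K}\big).$$
For $m\ge 14K$, a panel of length $\lceil\sqrt{2\log_2K}\rceil+2$ suffices, with no separation, rank or genericity condition.

Now fix $K$, a bound on the utility parameters, and a panel length that meets our upper bound. Learning the mixing distribution to small Wasserstein error $\epsilon$, with probability $1-\delta$, takes
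$$\Theta\big(m\epsilon^{-4}\log(m/\delta)+\epsilon^{-(4K-2)}\log(1/\delta)\big)$$
decision makers. The algorithm uses a number of arithmetic operations of the same order.

## 1 Introduction

In a multinomial logit (MNL) model, each item $j\in[m]$ has an attraction $\theta_j>0$. A decision maker offered a nonempty slate $S\subseteq[m]$ selects $j\in S$ with probability
$$q(j|S)=\frac{\theta_j}{\theta(S)},\qquad \theta(S)=\sum_{i\in S}\theta_i .$$
Mixtures of these rules are a standard model of heterogeneous populations [McFadden and Train, 2000]. The thesis of Hu [2022] gives two learning guarantees for them, which leave three difficulties.

- **Identifiability is assumed.** Its Theorem 2.3 learns the model from single choices, provided that the whole family is identifiable. Its Assumption 2.1 postulates this for a large enough set of items.
- **The polynomial is unspecified.** The degree of the sample bound in that theorem is unknown.
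- **The alternative needs long panels.** Its Theorem 3.1 (see also Hu et al. [2022]) treats separated types, using $O(\epsilon^{-2}\log(1/\delta))$ choices from each decision maker.

We determine, up to absolute constants, how many repeated choices are needed to dispense with the identifiability assumption. We then determine the sample complexity for fixed $K$ and bounded attractions.

### 1.1 MMNL Formulation

Throughout, $K,m\ge2$. A *type* is a vector $\theta\in\mathbb R_{>0}^m$, normalized by $\theta_1=1$. A *$K$-MNL model* is a probability measure $\mu$ on types with at most $K$ atoms. This formulation removes the ambiguity of relabeling or duplicating components.

Decision makers arrive one at a time. Each draws a hidden type from $\mu$ and makes $T$ choices according to that type, with independent randomness. We call $T$ the *panel length*. The analyst selects the slates and may use all earlier observations to do so.

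Let $\Phi_T$ be the finite set of functions of $\theta$ of the form
$$\phi=\prod_{t=1}^Tq(j_t|S_t),$$
and write $\mu(\phi)=\int\phi\,d\mu$. Under any rule for selecting slates, the probability of a decision maker's record is the corresponding $\mu(\phi)$ times a factor independent of $\mu$. Since $q(j|\{j\})=1$, we have $1\in\Phi_T\subseteq\Phi_{T+1}$.

### 1.2 Literature Review

For single choices, Chierichetti et al. [2018], Zhao and Xia [2019], Tang [2020] and Zhang et al. [2022] study two components. Chierichetti et al. [2026] study the query complexity of a single MNL.

Repeated choices from one fixed slate are grouped samples from a mixture of discrete distributions. There, $2K-1$ choices are necessary and sufficient [Rabani et al., 2014; Vandermeulen and Scott, 2019]. Li et al. [2015] and Fan and Li [2023] learn at this panel length without separation. These are the closest earlier guarantees for arbitrary types. Shorter panels are known to suffice under rank or genericity conditions [Allman et al., 2009; Kasahara and Shimotsu, 2009; Oh and Shah, 2014].

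**Table 1.1: Guarantees for general $K$**

| Work | Panel length | Model assumption | Guarantee |
|---|---|---|---|
| Hu [2022, Thm. 2.3] | $1$, chosen slates | identifiable family | polynomial of unknown degree |
| Hu [2022, Thm. 3.1] | $O(\epsilon^{-2}\log\frac1\delta)$, fixed slate | separated, bounded, $m\ge K$ | parameter recovery |
| Fan and Li [2023] | $2K-1$, fixed slate | none | exponent $O(K)$ in $1/\epsilon$ |
| This paper | $\Theta(K/m+\sqrt{\log K})$, chosen slates | none for identification; bounded for learning | optimal sample size for fixed $K$ |

The exponent $4K-2$ is familiar from location mixtures [Heinrich and Kahn, 2018; Wu and Yang, 2020]. An additional term of order $\epsilon^{-4}$ appears for high-dimensional Gaussian mixtures [Doss et al., 2023]. Our contribution here is that these rates survive on panels far too short to supply the first $2K-1$ moments directly.

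Several of our tools also have precedents.

- Lemma 2.3 builds on nonvanishing arguments for products of linear forms, used for permanent rank [Yu, 1999] and for covers of the cube [Linial and Radhakrishnan, 2005; Ivanisvili et al., 2025].
- Isolating a point by repeated restriction is common in polynomial identity testing, for example in Forbes and Shpilka [2013].
- The counting lower bound follows an idea from discrete tomography [Matoušek et al., 2008].
- Reducing dimension through second moments follows Rabani et al. [2014] and Doss et al. [2023].

### 1.3 Overview

Section 2 determines the panel length. With enough items, two choices let us discard types until the remaining ones agree, up to scale, on many items. Adding those items to a slate gives access to every function of a subset sum of the other attractions. Then either $t$ further choices distinguish all remaining types, or one choice reduces their number by a factor exceeding $2^t$. Thus $t$ choices handle about $2^{1+2+\dots+t}$ types.

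We carry out this argument in algebras that may contain nilpotents, so it also covers limits in which types collide. Section 3 uses this to obtain a stability estimate with the optimal exponent, an algorithm, and a matching lower bound.

## 2 Identifiability from Short Panels

### 2.1 Problem Formulation

Let $T^*(K,m)$ be the least $T$ for which the numbers $\mu(\phi)$, $\phi\in\Phi_T$, determine $\mu$ among all $K$-MNL models. Define
$$T_0(K,m)=\min\Big\{2K-1,\ \ \big\lceil\sqrt{2\log_2K}\big\rceil+2+\mathbf 1_{\{m<14K\}}\lfloor120K/m\rfloor\Big\}.$$

**Theorem 2.1 (Identification condition).** *For all $K,m\ge2$,*
$$\max\Big\{\frac{2K-1}{m-1},\ \frac14\sqrt{\log_2K}\Big\}\le T^*(K,m)\le T_0(K,m).$$
*In particular, $T^*(K,m)=\Theta(K/m+\sqrt{\log K})$ with absolute constants. The lower bound persists if all attractions are restricted to $[1,B]$, for any $B>1$.*

For example, six choices identify every model with $256$ types on at least $3584$ items. A fixed slate requires $511$ choices.

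### 2.2 Mathematical Tools

**Definition 2.1.** A *configuration* is a nonzero finite-dimensional quotient $R$ of $\mathbb R[\theta_2,\dots,\theta_m]$ such that every $\mathbb R$-algebra homomorphism $R\to\mathbb C$ sends each $\theta_j$ to a positive real number. We put $\theta_1=1$.

The basic example is the algebra of functions on a finite set of types. We use the following standard facts.

- A configuration is a product of local algebras $R^{(k)}$ with residue field $\mathbb R$. The residue of $\theta$ in $R^{(k)}$ is a type $\theta^{(k)}$, called a *point* of $R$.
- If $n_k=\dim R^{(k)}$, then the $n_k$-th power of the maximal ideal of $R^{(k)}$ is zero.
- Every configuration has a one-dimensional ideal, and its nonzero quotients are configurations.
- The inverse of a unit is a polynomial in that unit.

Each $\theta(S)$ is a unit, so $q(j|S)\in R$ is defined. Let $V^t$ be the span of $\Phi_t$ in $R$, with $V^0=\mathbb R$ and $V=V^1$. A quotient map sends $V^t$ onto the corresponding space of the quotient.

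For $f\ne0$, put $R_f=R/\operatorname{ann}(f)$, so that $\dim R_f=\dim fR$. In the basic example, passing to $R_f$ discards the types at which $f$ vanishes. Let $h(R)$ be the least $t$ such that some $f\in V^t$ has $\dim fR=1$.

**Lemma 2.1 (Descent).**

*(a) If $0\ne f\in V^s$, then $h(R)\le s+h(R_f)$.*

*(b) If $h(R')\le T$ for every nonzero quotient $R'$ of $R$, then $V^T=R$.*

*Proof.* Multiplication by $f$ identifies $gR_f$ with $fgR$, which gives (a). For (b), take $f\in V^T$ with $fR=\mathbb Rf\neq 0$. By induction on the dimension, $V^T$ maps onto $R/fR$. It also contains $fR$. ∎

For $z\in\mathbb R^m$, write $\ell(z)=\sum_jz_j\theta_j\in R$. Let $e_j$ be the coordinate vectors and $\partial_u$ the derivative in direction $u$.

**Lemma 2.2 (Finite differences).** *Let $P(z)$ be an $R$-valued polynomial of degree at most $d$ such that $\ell(z)P(z)\in\mathbb R\cdot1$ for all $z$. If $u_1,\dots,u_d$ have disjoint supports in $\{2,\dots,m\}$, then the constant $\partial_{u_1}\cdots\partial_{u_d}P$ belongs to $V$.*

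*Proof.* If $1\in S$, then $P(\mathbf 1_S)$ is a real multiple of $1/\theta(S)=q(1|S)$. For distinct $j_1,\dots,j_d\ne1$, the derivative $\partial_{j_1}\cdots\partial_{j_d}P$ equals the iterated finite difference of $P$ at $e_1$ with steps $e_{j_1},\dots,e_{j_d}$. It is therefore a signed sum of such values $P(\mathbf 1_S)$. The general case follows by multilinearity. ∎

Fix a positive vector $a\in\mathbb R^m$. A *swap* is a vector $e_i/a_i-e_j/a_j$ with distinct $i,j\ne1$. Swaps are *disjoint* if their supports are. A linear form vanishes on all swaps within a set $I$ exactly when its coefficients on $I$ are proportional to $a$.

**Lemma 2.3 (Products of linear forms).** *Let $\lambda_1,\dots,\lambda_n$ be real linear forms on $\mathbb R^m$, with repetitions allowed. There are a set $J\subseteq[n]$ of some size $d$, disjoint swaps $u_1,\dots,u_d$, and a set $I\subseteq\{2,\dots,m\}$ with $|I|\ge m-1-4d$, such that:*

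1. *$G=\prod_{l\in J}\lambda_l$ satisfies $\partial_{u_1}\cdots\partial_{u_d}G\ne0$;*
2. *every $\lambda_l$ with $l\notin J$ is proportional to $a$ on $I$.*

*Proof.* Choose $J$ as large as possible, together with swaps, subject to condition 1. The empty set qualifies. Call a swap *active* if it is disjoint from $u_1,\dots,u_d$ and some $\lambda_l$ with $l\notin J$ is nonzero on it.

Suppose there are $d+1$ disjoint active swaps $u'_0,\dots,u'_d$. A generic linear combination $\lambda$ of the forms outside $J$ is nonzero on all of them. Substitute $z=\sum x_iu_i+\sum y_iu'_i$, and compute modulo the squares of the variables $x_i,y_i$.

For $l\notin J$, every squarefree coefficient of $\lambda_lG$ of degree $d+1$ is a derivative along $d+1$ disjoint swaps. It vanishes by the maximality of $J$. Hence $\lambda G=0$. Writing $\lambda=\alpha(x)+\beta(y)$, we obtain
$$\beta^{d+1}G=(-\alpha)^{d+1}G=0,$$
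because there are only $d$ variables $x_i$. However, the coefficient of $x_1\cdots x_dy_0\cdots y_d$ in $\beta^{d+1}G$ is
$$(d+1)!\,\prod_{i=0}^d\lambda(u'_i)\cdot\partial_{u_1}\cdots\partial_{u_d}G\ne0,$$
a contradiction.

A maximal disjoint family of active swaps thus has at most $d$ members. Obtain $I$ from $\{2,\dots,m\}$ by deleting their supports and those of $u_1,\dots,u_d$. No swap within $I$ is active, which is condition 2. ∎

### 2.3 Interpolation by Choice Probabilities

**Definition 2.2.** A set $I$ of items is a *background* of $R$ if there are $\omega\in R$ and real numbers $a_i>0$ with $\theta_i=a_i\omega$ for all $i\in I$.

A background of $R$ is also a background of every nonzero quotient.

**Proposition 2.1 (Creating a background).** *If $\dim R\le n$ and $m\ge7n$, there is a nonzero $f\in V^2$ such that $R_f$ has a background of at least $n$ items.*

*Proof.* Put $\ell_k(z)=\langle\theta^{(k)},z\rangle$. In $R^{(k)}$ we have $(\ell_k-\ell)^{n_k}=0$, so
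$$\frac{\ell_k^{n_k}}{\ell}=\sum_{i=0}^{n_k-1}\ell_k^{\,n_k-1-i}(\ell_k-\ell)^i \tag{2.1}$$
is a polynomial of degree $n_k-1$.

*Step 1: making the points agree.* Fix a point $a=\theta^{(0)}$. Apply Lemma 2.3 to the list containing $n_k$ copies of $\ell_k$ for each $k\ne0$. Then $d\le n-1$, so $|I|\ge3n$.

Let $Z$ index the points that are not proportional to $a$ on $I$. By condition 2, $\ell_k^{n_k}$ divides $G$ for every $k\in Z$. Consider the quotient
$$R'=\mathbb R\times\prod_{k\in Z}R^{(k)},$$
whose first factor is the residue field at $a$.

By (2.1), $P=\ell_0G/\ell$ is an $R'$-valued polynomial of degree $d$. Its first component is $G$. Each other component is $\ell_0$ times a polynomial of degree $d-1$. Since $\ell_0(u_i)=0$, the element $\partial_{u_1}\cdots\partial_{u_d}P$ is nonzero in the first component and zero in the others.

By Lemma 2.2, this element is the image of some $f_1\in V$. Thus $f_1\ne0$, and $f_1$ annihilates $R^{(k)}$ for $k\in Z$. Every point of $R_{f_1}$ is therefore proportional to $a$ on $I$.

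*Step 2: removing nilpotent disagreement.* Work in $R_{f_1}$, which has dimension $n'\le n$, and let $\ell_k,n_k$ now refer to this algebra. Put $\Delta=\prod_k\ell_k^{n_k}$. By (2.1), $P=\Delta/\ell$ is a polynomial of degree $n'-1$. For a swap $u$ within $I$, every $\ell_k(u)$ is zero. Hence $\partial_u\Delta=0$ and $\ell(u)$ is nilpotent.

Choose a maximal family of disjoint swaps $u_1,\dots,u_r$ within $I$ such that
$$v=\ell(u_1)\cdots\ell(u_r)\ne0.$$
Nilpotency gives $r\le n'-1$. The set $I'$ of unused items of $I$ therefore has at least $n$ members.

Fix $i_0\in I'$ and put $\omega=\theta_{i_0}/a_{i_0}$. Maximality gives $v\theta_i=a_iv\omega$ for all $i\in I'$. So $I'$ is a background of $(R_{f_1})_v$.

It remains to find a unit multiple of $v$ in $V$. Wherever $\ell(z)$ is invertible,
$$\partial_{u_1}\cdots\partial_{u_r}P(z)=(-1)^rr!\,v\,\Delta(z)\,\ell(z)^{-r-1}.$$
Let $z$ be positive on $I'$ and zero elsewhere. Then $v\ell(z)=v\omega\langle a,z\rangle$, and $\Delta(z)$ is a positive constant times $\langle a,z\rangle^{n'}$. For such $z$ the displayed derivative is a nonzero constant times
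$$v\,\omega^{-r-1}\langle a,z\rangle^{n'-1-r}.$$
Differentiate in $n'-1-r$ distinct coordinates of $I'$. Lemma 2.2 shows that $f_2=v\omega^{-r-1}$ lies in $V$. Since $\omega$ is a unit, $f_2$ has the same annihilator as $v$. Lift $f_2$ to an element of $V$ in $R$, and take $f=f_1f_2$. ∎

**Proposition 2.2 (Using a background).** *Suppose $R$ has dimension $n$ and a background $I$ with $|I|\ge n$. For every integer $t\ge0$, either $V^t=R$, or some nonzero $f\in V$ satisfies*
$$\dim R_f\le \frac{n}{2^t+1}.$$

*Proof.* Put $x_j=\theta_j/\omega$. Since $\theta_j=x_j/x_1$ and $x_i$ is a scalar for $i\in I$, the elements $x_j$ with $j\notin I$ generate $R$.

Let $S\subseteq[m]\setminus I$ and $y=x(S)=\sum_{j\in S}x_j$. Choose distinct $i_1,\dots,i_n\in I$, and put $b_s=a_{i_1}+\dots+a_{i_s}$. Then
$$q(i_1\,|\,S\cup\{i_1,\dots,i_s\})=\frac{a_{i_1}}{y+b_s},\qquad s=1,\dots,n.$$
The $b_s$ are distinct. By partial fractions, these elements span all $p(y)/\prod_s(y+b_s)$ with $\deg p<n$. The denominator is a unit of $\mathbb R[y]$, and this algebra has dimension at most $n$. Therefore
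$$\mathbb R[x(S)]\subseteq V\qquad\text{for every }S\subseteq[m]\setminus I. \tag{2.2}$$

Suppose first that every $x_j$ has a minimal polynomial of degree at most $2^t$. Multiplication by $x_j$ has real eigenvalues, so $x_j=\log(\exp x_j)$ is a polynomial in $\exp x_j$. Hence $\mathbb R[x_j]$ is spanned by the elements $\exp(cx_j)$ for integers $0\le c<2^t$. Consequently, $R$ is spanned by the elements $\exp(\sum_{j\notin I}c_jx_j)$ with integers $0\le c_j<2^t$.

Let $S_s$ be the set of $j$ for which binary digit $s$ of $c_j$ equals one. By (2.2),
$$\exp\Big(\sum_{j\notin I}c_jx_j\Big)=\prod_{s=0}^{t-1}\exp\big(2^sx(S_s)\big)\in V^t.$$
Thus $V^t=R$.

Otherwise, some $x_j$ with $j\notin I$ has a minimal polynomial $p(X)=\prod_\lambda(X-\lambda)^{d_\lambda}$ of degree at least $2^t+1$. Let $f_\lambda\neq0$ be the value of the polynomial $p(X)/(X-\lambda)$ at $x_j$. It lies in $V$ by (2.2).

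The rank $r_\lambda$ of multiplication by $f_\lambda$ is the number of Jordan blocks of multiplication by $x_j$ with eigenvalue $\lambda$ and size $d_\lambda$. Hence $\sum_\lambda d_\lambda r_\lambda\le n$, and some $r_\lambda$ is at most $n/(2^t+1)$. ∎

**Theorem 2.2 (Interpolation).** *Every configuration of dimension at most $2K$ satisfies $V^{T_0(K,m)}=R$.*

*Proof.* The elements $q(j|[m])$ generate $R$. The chain $V^0\subseteq V^1\subseteq\cdots$ therefore grows strictly until it reaches $R$, so $V^{2K-1}=R$. This settles $m<14$, where $T_0=2K-1$. For $m\ge14$, Lemma 2.1(b) reduces the claim to bounding $h(R)$ by the second term in the definition of $T_0$.

For a configuration with a background of at least $\dim R$ items, we claim that
$$\dim R<2^{1+t(t+1)/2}\quad\Longrightarrow\quad h(R)\le t .$$
For $t=0$, we have $R=\mathbb R$. For $t\ge1$, Proposition 2.2 gives either $V^t=R$, which suffices, or a nonzero $f\in V$ with $\dim R_f<2^{1+t(t-1)/2}$. Induction and Lemma 2.1(a) prove the claim.

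Take $t=\lceil\sqrt{2\log_2K}\rceil$, so that $2K<2^{1+t(t+1)/2}$. Proposition 2.1 now gives
$$h(R)\le t+2\qquad\text{whenever }\dim R\le\min\{2K,m/7\}. \tag{2.3}$$
This settles $m\ge14K$.

For $14\le m<14K$, put $n=\lfloor m/7\rfloor\ge\max\{2,m/10\}$. If $\dim R>n$, factor out one-dimensional ideals until reaching a quotient $R'$ of dimension $n$. Apply Proposition 2.1 to $R'$, followed by Proposition 2.2 with $t=0$. This produces $g\in V^3$ with $0<\dim gR'\le n/2$. Lift $g$ to an element of $V^3$ in $R$. It is nonzero, and
$$\dim R-\dim R_g=\dim(R/gR)\ge\dim(R'/gR')\ge n/2.$$
At most $4K/n\le40K/m$ such reductions bring the dimension down to at most $n$. Each costs three choices by Lemma 2.1(a), and then (2.3) applies. ∎

### 2.4 Proof of Theorem 2.1

*Upper bound.* Given two $K$-MNL models, let $R$ be the algebra of functions on the union of their supports. By Theorem 2.2, $\Phi_{T_0}$ spans $R$. Models that agree on $\Phi_{T_0}$ are therefore equal.

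For the lower bounds, we construct a nonzero signed measure annihilating $\Phi_T$. Its total mass is zero because $1\in\Phi_T$. Its normalized positive and negative parts are then distinct models with the same observations.

*Few items.* Consider the types $(1,\dots,1,x)$, and put $Q(x)=\prod_{s=1}^{m-1}(x+s)^T$. For each $\phi\in\Phi_T$, the function $Q\phi$ is a polynomial in $x$ of degree at most $T(m-1)$. Suppose that $T(m-1)\le2K-2$. For $x_1<\dots<x_{2K}$ in $[1,B]$, the divided-difference masses
$$\frac{Q(x_i)}{\prod_{l\ne i}(x_i-x_l)}$$
annihilate $\Phi_T$. Their signs alternate, so each part has $K$ atoms. Hence
$$T^*(m-1)\ge2K-1. \tag{2.4}$$

*Many items.* Suppose that $m\ge2T+1$. Put $r=2T$ and $D=4^T(2T+1)^2$. Consider the $D^r$ types with
$$\theta_j=1+\frac{(B-1)c_j}{D},\qquad c_j\in\{0,\dots,D-1\},\qquad 2\le j\le r+1,$$
and with all other attractions equal to one.

On this set, each $q(j|S)$ is one of $r+1$ numerators times a function of one of the $2^r$ subset sums of $c$. Each subset sum takes at most $rD$ values. Thus
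$$\dim V\le(r+1)2^rrD<D^2,\qquad \dim V^T<D^{2T}=D^r.$$
Some nonzero signed measure on these types therefore annihilates $\Phi_T$, and identification fails when $K\ge D^{2T}$. For $T=T^*$, we conclude that
$$\log_2K<4T^2+4T\log_2(2T+1). \tag{2.5}$$
If instead $m\le2T^*$, then (2.4) gives $K\le(T^*)^2$, and (2.5) holds again. The right side of (2.5) is at most $12T^2$, which finishes the proof. ∎

Taking $T=1$ shows that Assumption 2.1 of Hu [2022], even read up to relabeling, fails for all large $K$, however many items are available. For large $K$, identifying every model requires repeated choices.

## 3 Polynomial Learnability

### 3.1 Problem Formulation

For $B>1$, let
$$\Theta_B=\{\theta:\theta_1=1,\ B^{-1}\le\theta_j\le B\text{ for all }j\}.$$
We now assume that $\mu$ is supported on $\Theta_B$. This corresponds to the bounded coefficients in Hu [2022, Definition 3.1]; it is not stated in that work's Theorem 2.3. Types may be arbitrarily close, and mixture weights may be arbitrarily small.

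We measure error by the Wasserstein distance
$$W(\mu,\mu')=\min\mathbb E\|\theta-\theta'\|_\infty,$$
where the minimum is over couplings of $\mu$ and $\mu'$. On $\Theta_B$, the map $\theta\mapsto\theta/\theta([m])$ is $2B$-Lipschitz from $\ell_\infty$ to $\ell_1$. So $W$ also controls the error in the simplex normalization of Hu [2022].

**Theorem 3.1 (Main result).** *Fix $K\ge2$, $B>1$ and $T\ge1$. For $m\ge2$, $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/4$, put*
$$N^*=m\epsilon^{-4}\log(m/\delta)+\epsilon^{-(4K-2)}\log(1/\delta).$$

*(a) If $T\ge T_0(K,m)$, there is an algorithm that, for every $K$-MNL model $\mu$ on $\Theta_B$, returns a $K$-MNL model $\hat\mu$ with $W(\mu,\hat\mu)\le\epsilon$ with probability at least $1-\delta$. It uses $O(N^*)$ decision makers, slates of size at most $14K$, and $O(N^*)$ real arithmetic operations and comparisons.*

*(b) Every algorithm with this accuracy guarantee needs $\Omega(N^*)$ decision makers, even with adaptively chosen slates of any size.*

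*The threshold $\epsilon_0>0$ and the implied constants depend only on $K,B,T$.*

Below, $c$ and $C$ denote positive constants that may change from line to line.

### 3.2 Method of Moments

The constants in this subsection also depend on the number of items. We will apply its results only to subsets of items whose size is bounded in terms of $K$.

**Proposition 3.1 (Stability of moments).** *Let $T\ge T_0(K,m)$, and let $g$ be a polynomial. There is a constant $C$, depending also on $g$, such that every signed measure $\nu$ with at most $2K$ atoms in $\Theta_B$ satisfies*
$$|\nu(g)|\le C\max_{\phi\in\Phi_T}|\nu(\phi)|.$$

*Proof.* Otherwise there are measures $\nu_s$ with $\nu_s(g)=1$ and $\max_\phi|\nu_s(\phi)|\to0$. We may assume that each has exactly $n\le2K$ atoms. Let $R_s$ be the algebra of functions on the support of $\nu_s$. We construct a limit of these algebras, by the usual compactness argument for finite schemes.

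Monomials of degree less than $n$ span $R_s$. Choose $n$ of them, $b_1,\dots,b_n$, whose evaluation matrix has the largest absolute determinant. Passing to a subsequence makes this choice independent of $s$. Let $c_s(p)\in\mathbb R^n$ be the coordinate vector of a polynomial $p$ in this basis. By Cramer's rule, monomials of degree less than $n$ have coordinates in $[-1,1]$.

If the atoms are $\theta^{(1)},\dots,\theta^{(n)}$, then for any indices $j_1,\dots,j_n$,
$$\prod_{k=1}^n\big(\theta_{j_k}-\theta^{(k)}_{j_k}\big)=0\quad\text{in }R_s.$$
This expresses every monomial of degree $n$ through lower-degree monomials with bounded coefficients. By induction on the degree, $c_s(p)$ is bounded for each fixed $p$. A diagonal argument gives a subsequence along which $c_s(p)\to c(p)$ for all $p$.

The identity $c_s(pp')=\sum_ic_s(p)_i\,c_s(b_ip')$ shows that $\ker c$ is an ideal. The quotient $R$ by this ideal has basis $b_1,\dots,b_n$, and its multiplication matrices are the limits of those of $R_s$. In particular, multiplication by $\theta_j$ has all its eigenvalues in $[B^{-1},B]$. So $R$ is a configuration.

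Each $\theta(S)$ is invertible in $R$, so the coordinates of every $\phi\in\Phi_T$ converge as well. By Theorem 2.2, some $\phi_1,\dots,\phi_n\in\Phi_T$ form a basis of $R$. For large $s$, they form a basis of $R_s$ in which $g$ has bounded coordinates. Then $\nu_s(g)\to0$, a contradiction. ∎

We use the following result of Wu and Yang [2020, Proposition 1]. If two probability measures on $[-1,1]$ have at most $K$ atoms each, and their first $2K-1$ moments differ by at most $\tau$, then their 1-Wasserstein distance is $O(K\tau^{1/(2K-1)})$.

**Corollary 3.1.** *If $T\ge T_0(K,m)$, any two $K$-MNL models on $\Theta_B$ satisfy*
$$W(\mu,\mu')\le C\max_{\phi\in\Phi_T}|\mu(\phi)-\mu'(\phi)|^{1/(2K-1)}.$$

*Proof.* We project to a line, as in Doss et al. [2023]. There are at most $K^2$ pairs consisting of an atom $\theta$ of $\mu$ and an atom $\theta'$ of $\mu'$. By a union bound, a random unit vector $u$ satisfies
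$$|\langle u,\theta-\theta'\rangle|\ge c\|\theta-\theta'\|_\infty$$
for all these pairs with positive probability. Fix such a $u$.

Every coupling of the projections lifts to a coupling of the models. Hence $W(\mu,\mu')$ is at most $c^{-1}$ times the distance between the projections. Proposition 3.1, applied to the monomials of degree at most $2K-1$, controls the moments of the projections. Rescale to $[-1,1]$ and apply the quoted result. ∎

### 3.3 The Learning Algorithm

A *block* is a set $H\ni1$ of $\min\{m,14K\}$ items. The marginal $\mu_H$ is a $K$-MNL model on $H$, and $T_0(K,|H|)=T_0(K,m)$.

> **Algorithm 1: Fit$(H,\tau,\delta')$**
> 1. Offer each $T$-tuple of slates within $H$ to $C\tau^{-2}\log(1/\delta')$ new decision makers. Record the empirical frequencies $\hat p(\phi)$.
> 2. Return a $K$-MNL model $\hat\mu_H$, with attractions in $[B^{-1},B]$, such that $|\hat\mu_H(\phi)-\hat p(\phi)|\le2\tau$ for all $\phi$.

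By Hoeffding's inequality, all the frequencies are within $\tau$ of their means with probability at least $1-\delta'$. On this event the true marginal is feasible. Proposition 3.1 and Corollary 3.1 then give
$$|\hat\mu_H(g)-\mu_H(g)|\le C_g\tau,\qquad W(\hat\mu_H,\mu_H)\le C\tau^{1/(2K-1)}. \tag{3.1}$$

Step 2 takes $O(\log(1/\tau))$ operations. Parametrize the mixture weights by stick-breaking, so that all parameters range over a box of fixed dimension. The statement that a sub-box contains a model fitting within $\tau$ is a fixed first-order formula in its endpoints, $\hat p$ and $\tau$. By the Tarski–Seidenberg theorem, it has a quantifier-free equivalent, which can be evaluated in $O(1)$ operations. Bisection finds a feasible sub-box of diameter $c\tau$. By Lipschitz continuity, every point of that sub-box fits within $2\tau$. If the initial box is infeasible, return an arbitrary model.

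To reduce the whole problem to one block, we use Cholesky elimination with complete pivoting [Higham, 1990].

**Lemma 3.1.** *Let $M$ be a positive semidefinite $m\times m$ matrix of rank at most $K<m$. Let $\hat M$ be symmetric, with entrywise error at most $\sigma$. Using at most $(K+1)m$ entries of $\hat M$ and $O(m)$ operations, one can find a set $J$ of size $K$ and vectors $b_j$ supported on $J$, for $j\notin J$, such that*
$$\|b_j\|_1\le2^K,\qquad(e_j-b_j)^\top M(e_j-b_j)\le C\sigma.$$

*Proof.* Form $\tilde M$ by adding $(K+2)\sigma$ to the diagonal of $\hat M$. Every principal submatrix of $\tilde M-M$ of order at most $K+1$ has its eigenvalues in $[\sigma,(2K+3)\sigma]$.

Perform $K$ elimination steps on $\tilde M$, always pivoting on the largest remaining diagonal entry. Let $J$ be the set of pivots. This reads only the diagonal and $K$ columns.

For $j\notin J$, the submatrix on $J\cup\{j\}$ is positive definite. It factors as $LDL^\top$, with $L$ unit lower triangular. The pivot rule gives $|L_{ab}|\le1$ and $D_1\ge\dots\ge D_{K+1}>0$. Consequently, every row of $L^{-1}$ has $\ell_1$ norm at most $2^K$.

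The corresponding submatrix of $M$ is singular, so
$$D_{K+1}\|L^{-1}\|_2^{-2}\le\lambda_{\min}(LDL^\top)\le(2K+3)\sigma.$$
Write the last row of $L^{-1}$ as $e_j-b_j$. Its quadratic form under $M$ is at most its quadratic form under $\tilde M$, which equals $D_{K+1}\le C\sigma$. ∎

> **Algorithm 2: Learning the mixture**
> 1. If $m\le14K$, return Fit$([m],c\epsilon^{2K-1},\delta)$.
> 2. Apply Lemma 3.1 to $M_{ij}=\mu(\theta_i\theta_j)$ with $\sigma=c\epsilon^2$. Estimate each requested entry from Fit$(H,c\sigma,\delta/(2(K+1)m))$, where $H$ is a block containing $i$ and $j$.
> 3. Choose a block $H\supseteq J$, and compute $\hat\mu_H=$ Fit$(H,c\epsilon^{2K-1},\delta/2)$.
> 4. Define $\Lambda$ to keep the coordinates in $H$ and to set each other coordinate $j$ to $\langle b_j,\theta\rangle$, clipped to $[B^{-1},B]$. Return the image $\Lambda\hat\mu_H$.

### 3.4 Proof of the Main Theorem

**Part (a).** For $m\le14K$, use (3.1). Otherwise, all calls to Fit succeed with probability at least $1-\delta$. On this event, Lemma 3.1 applies, since $M$ has rank at most $K$ and unread entries can be regarded as exact.

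If the type $\theta^{(k)}$ has mixture weight $w_k$, the lemma gives
$$w_k\big(\theta_j^{(k)}-\langle b_j,\theta^{(k)}\rangle\big)^2\le C\sigma\qquad\text{for all }j\notin J.$$
Clipping does not increase these errors. Therefore
$$W(\mu,\Lambda\mu_H)\le\sum_k\sqrt{Cw_k\sigma}\le\sqrt{CK\sigma}.$$
The map $\Lambda$ is $2^K$-Lipschitz. For suitably small constants in Algorithm 2, (3.1) gives
$$W(\mu,\Lambda\hat\mu_H)\le\sqrt{CK\sigma}+2^KW(\mu_H,\hat\mu_H)\le\epsilon.$$
Step 2 uses $O(m\epsilon^{-4}\log(m/\delta))$ decision makers, and Step 3 uses $O(\epsilon^{-(4K-2)}\log(1/\delta))$. The operation counts have the same orders.

**Part (b).** All the models below lie in $\Theta_B\cap[1/2,3/2]^m$ when $\epsilon_0$ is small enough. Given a record $(S_t,j_t)_{t\le T}$ with associated function $\phi$, define
$$\kappa_j=\sum_{t=1}^T\Big(\mathbf 1_{\{j_t=j\}}+\frac{\mathbf 1_{\{j\in S_t\}}}{|S_t|}\Big),\qquad\text{so that }\sum_j\kappa_j=2T.$$
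On $[1/2,3/2]^m$, the function $\phi$ is within a factor $3^T$ of $\phi(\mathbf 1)$. Differentiation gives $|\partial_j\log\phi|\le2\kappa_j$ and $\sum_i|\partial_i\partial_j\log\phi|\le4\kappa_j$. The derivatives of $\log\phi$ in $\theta_m$ up to order $2K-1$ are bounded as well. Hence, with constants independent of $m$,
$$\sum_i|\partial_i\partial_j\phi|\le C\kappa_j\phi(\mathbf 1),\qquad|\partial_m^{2K-1}\phi|\le C\phi(\mathbf 1). \tag{3.2}$$

Let $\mathbb P_\mu$ be the law of a run with $N$ decision makers, and let $\phi_i$ be the function associated with the $i$-th record. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'})\le C\sum_{i=1}^N\mathbb E_\mu\Big(\frac{\mu(\phi_i)-\mu'(\phi_i)}{\phi_i(\mathbf 1)}\Big)^2. \tag{3.3}$$
Also, if an event $E$ has $\mathbb P(E)\ge3/4$, data processing gives
$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\tfrac34\log\frac1{\mathbb P'(E)}-\log2. \tag{3.4}$$

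*The term $\epsilon^{-(4K-2)}$.* For $0\le i\le2K-1$, assign mass $2^{2-2K}\binom{2K-1}{i}$ to the type $(1,\dots,1,1+3\epsilon i)$. Let $\mu$ use the even values of $i$, and let $\mu'$ use the odd values. These are $K$-MNL models with $W(\mu,\mu')\ge3\epsilon$.

The quantity $\mu(\phi)-\mu'(\phi)$ is a multiple of a finite difference of order $2K-1$. By (3.2), its absolute value is at most $C\epsilon^{2K-1}\phi(\mathbf 1)$. Apply (3.3) and (3.4) to the event $W(\hat\mu,\mu)\le\epsilon$ to obtain
$$CN\epsilon^{4K-2}\ge\tfrac34\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).$$
For $m=2$, this already gives $N=\Omega(N^*)$.

*The term $m\epsilon^{-4}$.* Let $m\ge3$. For $s=(0,1,s_3,\dots,s_m)$ with $s_j=\pm1$, let $\mu_s$ be uniform on the two types $\mathbf 1\pm2\epsilon s$. Distinct models in this family are at distance $4\epsilon$. Write $\mathbb P_s=\mathbb P_{\mu_s}$, and let $s^j$ be $s$ with coordinate $j\ge3$ flipped.

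By (3.2), the function $F(x)=\frac12[\phi(\mathbf 1+x)+\phi(\mathbf 1-x)]$ satisfies $|\partial_jF(x)|\le C\|x\|_\infty\kappa_j\phi(\mathbf 1)$. Hence
$$|\mu_s(\phi)-\mu_{s^j}(\phi)|\le C\epsilon^2\kappa_j\phi(\mathbf 1).$$
Since $\sum_j\kappa_j^2\le4T^2$, inequality (3.3) yields
$$\sum_{j\ge3}\mathrm{KL}(\mathbb P_s\|\mathbb P_{s^j})\le CN\epsilon^4. \tag{3.5}$$

The events $E_s=\{W(\hat\mu,\mu_s)\le\epsilon\}$ are disjoint, so $\sum_j\mathbb P_s(E_{s^j})\le\delta$. By (3.4) and Jensen's inequality,
$$\sum_{j\ge3}\mathrm{KL}(\mathbb P_{s^j}\|\mathbb P_s)\ge\frac{m-2}{4}\log\frac{m-2}{\delta}. \tag{3.6}$$
The left sides of (3.5) and (3.6) have the same sum over $s$. Thus $N=\Omega(m\epsilon^{-4}\log(m/\delta))$. ∎

### 3.5 Separated Types

For separated types, the same panel length recovers the individual parameters at the parametric rate.

**Corollary 3.2.** *Fix $K$, $B$, $\gamma>0$ and $T$, and suppose that $T\ge T_0(K,m)$. Let $\mu$ have exactly $K$ types in $\Theta_B$, with mixture weights at least $\gamma$ and pairwise $\ell_\infty$ distances at least $\gamma$. For $0<\epsilon\le1$ and $0<\delta\le1/4$, a sample of $O(m\epsilon^{-2}\log(m/\delta))$ decision makers suffices to estimate every mixture weight and every attraction within $\epsilon$, up to relabeling, with probability at least $1-\delta$. The constant depends only on $K,B,\gamma,T$.*

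*Proof.* Suppose that a $K$-MNL model $\hat\mu$ has $W=W(\mu,\hat\mu)<\gamma^2/8$. Each true type then has an estimated atom within distance $W/\gamma$, and this matches the atoms bijectively. Mass transported between unmatched atoms travels at least $\gamma/2$. So the matched weights differ by at most $2W/\gamma$.

Run Algorithm 2 at a small constant accuracy and failure probability $\delta/2$, locating every type within $\gamma/16$. For each pair of estimated types, select an item on which they differ most. This gives a set $J$ of at most $K^2$ items on which the true types are $\gamma/2$-separated.

For each item $j$, run Fit with $\tau=c\epsilon$ and failure probability $\delta/(2m)$, on a set of $\min\{m,14K^2\}$ items containing $J\cup\{1,j\}$. The bounds (3.1) hold for sets of this size too. By the matching argument, the largest parameter error $\rho$ in this fit is at most $C\tau^{1/(2K-1)}$. For small $c$, the coordinates in $J$ label the atoms consistently across all fits.

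Let $P_k$ be a product of $K-1$ affine functions, with bounded coefficients, such that $P_k(\theta^{(l)})=\mathbf 1_{\{k=l\}}$. Apply (3.1) to the polynomials $3P_k^2-2P_k^3$ and $P_k^2\cdot(\theta_i-\theta_i^{(k)})$. By linearity, the constant is uniform over these polynomials. Taylor expansion at the true types gives
$$|\hat w_k-w_k|\le C(\tau+\rho^2),\qquad\hat w_k\,|\hat\theta^{(k)}_i-\theta^{(k)}_i|\le C(\tau+\rho^2).$$
Since $\hat w_k\ge\gamma/2$, we have $\rho\le C(\tau+\rho^2)$. For small $c$, this implies $\rho\le2C\tau\le\epsilon$. ∎

## 4 Conclusion

With chosen slates, $\Theta(K/m+\sqrt{\log K})$ choices per decision maker are necessary and sufficient to identify all $K$-MNL models. For fixed $K$ and bounded attractions, panels of length $T_0(K,m)$ attain the optimal dependence on $m$, $\epsilon$ and $\delta$. Any longer fixed panel improves the sample size by at most a constant factor.

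Two quantitative questions remain open. For $m\ge14K$, inequality (2.5) and Theorem 2.1 place $T^*/\sqrt{\log_2K}$ between $\frac12-o(1)$ and $\sqrt2+o(1)$, and we have not determined the leading constant. The constant in Proposition 3.1 comes from compactness, so we do not obtain explicit dependence of the sample size on $K$ and $B$ beyond the exponent of $1/\epsilon$.
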